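# Sparsity of random standard quadratic optimization problems without concavity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a random quadratic form over the standard simplex. The entries on and above the diagonal of the symmetric data matrix are independent, and the distribution functions $G$ of the diagonal and $F$ of the off-diagonal entries satisfy $G\ge\alpha F$ for some $\alpha\in(0,1]$. No concavity, continuity or tail condition is imposed. We prove that, in every dimension, the sparsest global solution has at least $k$ nonzero components with probability at most $(1-\alpha)^{k+o(k)}$ if $\alpha<1$, and at most $k^{-k+o(k)}$ if $\alpha=1$. Both rates are optimal as bounds valid for all dimensions and all such distributions. In particular, for i.i.d. entries with an arbitrary distribution, the expected support size is bounded by an absolute constant. Faster decay is obtained for uniform and exponential entries.

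**Keywords** Quadratic optimization · Random matrices · Sparse solutions · Probability analysis

**Mathematics Subject Classification** 90C20 · 90C26 · 60C05

## 1 Introduction

This paper concerns the standard quadratic optimization problem (StQP) [1]

$$\min\ x^TQx\qquad \text{s.t.}\quad \mathbf 1^Tx=1,\quad x\ge0, \tag{1}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric and $\mathbf 1$ is the all-ones vector. The problem is NP-hard [10], yet random instances tend to have very sparse solutions. Let $K$ be the smallest number of positive components of a global solution. Suppose that the entries of $Q$ on and above the diagonal are independent, with distribution function $G$ on the diagonal and $F$ off it.

Chen, Peng and Zhang [5, Theorem 3.4] assumed that $F$ and $G$ have densities, that $G$ is concave on its support, and that $G\ge\alpha F$. With $\tau=(1+\alpha/2)^{-1/2}$, they proved

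$$P(K\ge k)\le\tau^{k-1}\Big(\frac1{(1-\tau)^2}+\frac{k-1}{1-\tau}\Big)+\frac{n(n+1)}2\,\tau^{\lfloor\sqrt{2n\alpha}\rfloor}. \tag{2}$$

Chen and Peng [4] sharpened this analysis with second-order optimality conditions. They also showed that $K\le2$ with high probability for the Gaussian orthogonal ensemble (GOE).

The closest work to ours is that of Chen and Pittel [6], who went beyond concave distributions. For an arbitrary continuous $F=G$ they proved that $K=O(\sqrt n)$ with high probability. They obtained exponential decay in $k$ when $F$ behaves like a power at a finite left endpoint and has a sufficiently regular density. For left tails of the form $|y|^a\exp(-|y|^b)$ they obtained bounds polylogarithmic in $n$, for example $O((\log n)^{3/2})$ for i.i.d. normal entries. They also treated $Q=(M+M^T)/2$, where $M$ has i.i.d. entries with such a tail.

More recently, Chen [3] showed that a single vertex is optimal for the GOE with high probability. The results of Chen [2] give $K\le4$ with high probability when $n^5\,\mathbb E[F(\min_iQ_{ii})^4]\to0$, a condition that fails if $F=G$. Supports of local solutions, which we do not consider, are studied in [11].

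We show that the inequality $G\ge\alpha F$ is enough by itself. Our main result, Theorem 3.5, gives an absolute constant $C$ such that, for all $n$ and $k$,

$$P(K\ge k)\le\Big(\sqrt{1-\alpha}+C\sqrt{\frac\alpha k}\,\log\frac{2k}\alpha\Big)^{2k}. \tag{3}$$

Compared with (2), the concavity and density assumptions are removed, and so is the term depending on $n$. The base $\tau$, which exceeds $1-\alpha/4$, is replaced by $1-\alpha$. No smaller base works for all $n$, even if $G$ is concave. For i.i.d. entries, (3) replaces the $O(\sqrt n)$ and polylogarithmic bounds of [6] by a bound independent of both $n$ and the distribution. We make no attempt to optimize $C$. Where the earlier estimates apply, they can be numerically better for small $k$.

The proof has two steps. First, every index in the support belongs to a configuration of at most five indices, and such configurations are rare. This confines the support to a random set whose size does not grow with $n$. Second, the support is determined by those of its indices that have small diagonal entries, and there can be only a few of these.

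Several tools come from earlier work. The graph of entries below a given level appears in [5, Appendix B] and [2]. The comparison of an off-diagonal entry with two diagonal entries was used in [4] to obtain factorial bounds. Counting over small determining subsets is the idea behind the Clarkson–Shor technique [7] and sample compression [8]. Exposing the randomness in two rounds is standard for random graphs.

Section 2 contains the probability estimates, and Sect. 3 proves (3). Section 4 gives faster decay for some distributions with a bounded density. Section 5 evaluates the results against lower bounds, and Sect. 6 concludes.

We write $[n]=\{1,\dots,n\}$, $E=\mathbf 1\mathbf 1^T$ and $y^+=\max(y,0)$, and $e_i$ is the $i$th unit vector. The optimal value of (1) is $\lambda$. Among the supports of global solutions that have $K$ elements, $S=S(Q)$ is the lexicographically first. A *position* is an unordered pair $\{i,j\}$, with $i=j$ allowed. For a distribution function $\Phi$ we put $\Phi^{-1}(u)=\inf\{y:\Phi(y)\ge u\}$. The constants $C,C_0,C_1$ are absolute.

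## 2 Some probability estimates

We work under the following assumption, in which $F$ and $G$ may have atoms and may depend on $n$.

**Assumption 2.1** The entries $Q_{ij}$, $i\le j$, are independent. The diagonal entries have distribution function $G$, and the others have distribution function $F$. There is $\alpha\in(0,1]$ such that $G(y)\ge\alpha F(y)$ for all $y$.

Call a triple $(a,b,c)$ of real numbers *bad* if $a<-\sqrt{b^+c^+}$. A bad triple stays bad when its entries are decreased. If $(Q_{ij}-t,\,Q_{ii}-t,\,Q_{jj}-t)$ is bad for some $i\ne j$, then $\lambda<t$. This is clear if $Q_{ii}<t$ or $Q_{jj}<t$. Otherwise the form $x^T(Q-tE)x$ takes a negative value on the segment between $e_i$ and $e_j$.

Let $Z,Y,Y'$ be independent with distribution functions $F,G,G$, and define

$$g(t)=P(Y<t),\qquad \beta(t)=P\big((Z-t,\,Y-t,\,Y'-t)\text{ is bad}\big).$$

Both functions are nondecreasing and left-continuous, and tend to $0$ as $t\to-\infty$. Moreover $P(Z<t)\le g(t)/\alpha$. We first find a level that $\lambda$ rarely exceeds and at which bad triples are still rare.

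**Lemma 2.2** *Under Assumption 2.1, if $1\le h<n$, there is $t\in\mathbb R$ such that*

$$ng(t)\le h,\qquad n^2\beta(t)\le 18h^2/\alpha,\qquad P(\lambda>t)\le e^{-h}.$$

*Proof* Let $t$ be the supremum of the levels satisfying the first two inequalities. It is finite because $n>h$, and it satisfies both by left-continuity. It suffices to show that $P(\lambda\ge u)\le e^{-h}$ for every $u>t$.

If $ng(u)>h$, then $P(\lambda\ge u)\le(1-g(u))^n\le e^{-h}$.

Otherwise $ng(u)\le h$ and $n^2\beta(u)>18h^2/\alpha$. Let $w(y,y')$ be the probability that $(Z-u,\,y-u,\,y'-u)$ is bad, and let $N=\lfloor n/2\rfloor\ge n/3$. Then $0\le Nw\le nP(Z<u)\le h/\alpha$. Conditioning on the diagonal of $Q$ gives

$$P(\lambda\ge u)\le\mathbb E\exp\Big(-\sum_{i\le N<j\le2N}w(Q_{ii},Q_{jj})\Big).$$

Following Hoeffding [9], split the pairs in this sum into $N$ perfect matchings. The terms within one matching are independent, so Hölder's inequality bounds the right-hand side by $\big(\mathbb E\,e^{-Nw(Y,Y')}\big)^N$. For $0\le y\le h/\alpha$ we have $1-e^{-y}\ge y/(1+y)\ge\alpha y/(2h)$. Therefore

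$$P(\lambda\ge u)\le\Big(1-\frac{\alpha N\beta(u)}{2h}\Big)^N\le\exp\Big(-\frac{\alpha n^2\beta(u)}{18h}\Big)\le e^{-h}.\qquad\square$$

We next define the configurations to be counted. An *edge* of a symmetric matrix $B$ is an off-diagonal position with a negative entry.

**Definition 2.3** A set $I\subseteq[n]$ with $2\le|I|\le5$ is a *witness* of $B$ if one of the following holds:

(i) $I$ is the vertex set of a triangle of edges.

(ii) There are a tree of edges spanning $I$, an edge $\sigma$ of this tree, and two distinct positions $\sigma',\sigma''$ within $I$ and not in the tree, such that $(B_\sigma,B_{\sigma'},B_{\sigma''})$ is bad.

The union of all witnesses of $B$ is denoted by $\mathcal C(B)$.

If $B'\le B$ entrywise, then $\mathcal C(B)\subseteq\mathcal C(B')$.

We generate $Q$ in two rounds. Fix $\kappa>1$ and, for each position $\sigma$, a number $q_\sigma\in[1/\kappa,1)$. Let $\Phi_\sigma\in\{F,G\}$ be the distribution function of $Q_\sigma$. With all choices independent, take $U_\sigma$ uniform on $(0,q_\sigma)$ and $U'_\sigma$ uniform on $(q_\sigma,1)$. Label $\sigma$ *low* with probability $q_\sigma$ and *high* otherwise. Put

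$$V_\sigma=\Phi_\sigma^{-1}(U_\sigma),\qquad W_\sigma=\Phi_\sigma^{-1}(U_\sigma'),\qquad Q_\sigma=\begin{cases}V_\sigma&\text{if $\sigma$ is low},\\ W_\sigma&\text{if $\sigma$ is high}.\end{cases} \tag{4}$$

Then $Q$ has the required distribution, and the labels are independent of $(V,W)$. Moreover

$$V_\sigma\le\Phi_\sigma^{-1}(q_\sigma)\le W_\sigma,\qquad P(V_\sigma\le y)\le\kappa\,\Phi_\sigma(y). \tag{5}$$

The main estimate of this section is the following.

**Theorem 2.4** *Under Assumption 2.1, let $1\le h<n$, let $t$ be as in Lemma 2.2, and let $V$ be as in (4). Then for every integer $1\le m\le h$,*

$$\mathbb E\,|\mathcal C(V-tE)|^m\le\big(C_0(\kappa h/\alpha)^6\big)^m. \tag{6}$$

*Proof* Put $B=V-tE$ and $\omega=\kappa h/\alpha\ge h$. All implied constants in this proof are absolute. By (5), a given off-diagonal position is an edge of $B$ with probability at most $\kappa g(t)/\alpha\le\omega/n$.

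Let $\sigma,\sigma',\sigma''$ be distinct positions, with $\sigma$ off-diagonal. The distribution function of $V_\sigma$ is at most $\kappa F$, and those of $V_{\sigma'}$ and $V_{\sigma''}$ are at most $(\kappa/\alpha)G$. When two entries of a triple are fixed, the values of the third that make it bad form a downward closed set. Replacing the three variables by $Z,Y,Y'$ one at a time, we obtain

$$P\big((B_\sigma,B_{\sigma'},B_{\sigma''})\text{ is bad}\big)\le\kappa^3\alpha^{-2}\beta(t)\le18\omega^3/n^2.$$

A given $r$-element set therefore satisfies (ii) with probability $O\big((\omega/n)^{r-2}\omega^3/n^2\big)$. A given three-element set satisfies (i) with probability at most $(\omega/n)^3$. Hence the number $X$ of witnesses satisfies $\mathbb EX=O(\omega^6)$.

Now fix $J\subseteq[n]$ with $|J|\le5h$, and condition on the entries of $B$ with both indices in $J$. The expected number of witnesses disjoint from $J$ is still $O(\omega^6)$.

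Consider an $r$-element set that meets $J$ and has $s$ elements outside $J$. If it is a witness, it has a spanning tree of edges, which we root at an element of $J$. The edges joining the $s$ outside elements to their parents are distinct and have not been conditioned on. So the set is a witness with conditional probability $O((\omega/n)^s)$. There are at most $(5h)^{r-s}n^s$ such sets, and together these sets contribute $O(\omega^5)$. Thus the conditional expectation of $X$ is $O(\omega^6)$, uniformly in $J$ and in the conditioning.

Expand $X^m$ as a sum over $m$-tuples of sets $(I_1,\dots,I_m)$, and apply this bound with $J=I_1\cup\dots\cup I_{m-1}$. We get $\mathbb EX^m\le O(\omega^6)\,\mathbb EX^{m-1}$. Since $|\mathcal C(B)|\le5X$, induction proves (6). $\square$

## 3 Sparseness of the global solutions

Every global solution $x$ of (1) satisfies the first-order conditions

$$(Qx)_i\ge\lambda\ \text{ for all } i,\qquad (Qx)_i=\lambda\ \text{ if } x_i>0. \tag{7}$$

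Call $Q$ *strictly convex on* $T\subseteq[n]$ if $y^TQy>0$ for all nonzero $y$ supported in $T$ with $\mathbf 1^Ty=0$. The first statement below is the strict form of the second-order condition in [5, Proposition 3.3].

**Proposition 3.1** *For every symmetric matrix $Q$:*

(I) *$Q$ is strictly convex on $S$. In particular, $2Q_{ij}<Q_{ii}+Q_{jj}$ for distinct $i,j\in S$.*

(II) *If $Q'$ is obtained from $Q$ by increasing diagonal entries outside $S$, then $S(Q')=S(Q)$.*

*Proof* Let $x$ be a global solution with support $S$, and let $y\ne0$ be supported in $S$ with $\mathbf 1^Ty=0$. By (7), the objective at $x+uy$ equals $\lambda+u^2y^TQy$. If $y^TQy\le0$, increase $u$ until a component in $S$ vanishes. This gives a feasible point with value at most $\lambda$ and a smaller support, which is impossible. Thus (I) holds.

For (II), note that $z^TQ'z\ge z^TQz$ for all $z$, with equality at $x$. So $x$ is a global solution for $Q'$, and every global solution for $Q'$ is one for $Q$. The choice of $S$ is therefore unchanged. $\square$

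The next proposition is the key deterministic step.

**Proposition 3.2** *If $K\ge3$, then $S\subseteq\mathcal C(Q-\lambda E)$.*

*Proof* Let $x$ be a global solution with support $S$, and put $A=Q-\lambda E$. No vertex of the simplex is optimal, so $A_{jj}>0$ for all $j$. By (7),

$$\sum_{l\in S}A_{jl}x_l=0\qquad(j\in S). \tag{8}$$

For $j\in S$, define

$$N(j)=\{l\in S:A_{jl}<0\},\qquad a_j=\max_{l\in S}(-A_{jl}),\qquad \xi_j=\sum_{l\in N(j)}x_l.$$

By (8), $N(j)$ is nonempty, so $a_j>0$ and $\xi_j>0$.

Fix $j\in S$ and choose $i\in S$ with $A_{ij}=-a_j$. Then $a_i\ge a_j$. If $N(i)\cap N(j)\ne\emptyset$, then $j$ lies in a triangle of edges and we are done. Otherwise put

$$b=\min_{l\in N(i)}A_{jl}\ge0,\qquad c=\min_{l\in N(j)}A_{il}\ge0.$$

In row $j$ of (8), the entries are at least $b$ on $N(i)$, at least $-a_j$ on $N(j)$, and nonnegative elsewhere. Arguing in the same way for row $i$, we find

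$$b\,\xi_i\le a_j\xi_j,\qquad c\,\xi_j\le a_i\xi_i. \tag{9}$$

Multiplying gives $bc\le a_ia_j\le a_i^2$.

We claim that $bc<a_i^2$. If not, then $a_i=a_j$ and both inequalities in (9) are equalities. This forces $A_{jl}=b$ for all $l\in N(i)$, and in particular $A_{jj}=b$. Likewise $A_{ii}=c$. Since $A_{ij}=-\sqrt{bc}$, the vector $y=\sqrt b\,e_i+\sqrt c\,e_j$ satisfies $y^TAy=0$. After normalization it is a global solution with two positive components, contrary to $K\ge3$.

Choose $i',l\in N(i)$ and $l'\in N(j)$ with $A_{ii'}=-a_i$, $A_{jl}=b$ and $A_{il'}=c$. Because $N(i)$ and $N(j)$ are disjoint, the edges $\{j,i\}$, $\{i,i'\}$, $\{i,l\}$, $\{j,l'\}$, with repetitions removed, form a tree spanning $I=\{i,j,i',l,l'\}$. The positions $\{j,l\}$ and $\{i,l'\}$ are distinct, since $j\notin\{i,l'\}$. Their entries are nonnegative, so they are not in the tree. Finally, $(A_{ii'},A_{jl},A_{il'})=(-a_i,b,c)$ is bad. Hence $I$ is a witness containing $j$. $\square$

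**Corollary 3.3** *Under Assumption 2.1, generate $Q$ by (4) and let $h\ge1$. There is a set $\mathcal C\subseteq[n]$, depending only on $V$, such that*

$$P(K\ge3,\ S\not\subseteq\mathcal C)\le e^{-h},\qquad \mathbb E|\mathcal C|^m\le\big(C_0(\kappa h/\alpha)^6\big)^m\quad(m=0,1,\dots,\lfloor h\rfloor).$$

*Proof* We may assume $C_0\ge1$. If $n\le h$, take $\mathcal C=[n]$. Otherwise take $\mathcal C=\mathcal C(V-tE)$, with $t$ as in Lemma 2.2. When $\lambda\le t$ we have $V-tE\le Q-\lambda E$ entrywise. Now apply Proposition 3.2, Lemma 2.2 and Theorem 2.4. $\square$

The set $\mathcal C$ is independent of the labels. We use the labels to bound how much of $\mathcal C$ the support can occupy.

**Proposition 3.4** *Under Assumption 2.1, let $k\ge3$, $0<\eta\le1/2$ and $\alpha/2\le\gamma\le1-1/k$. Suppose that $\gamma\le G(F^{-1}(1-\eta))$. Then*

$$P(K\ge k)\le(1-\gamma)^k\exp\Big(\frac{C_1\log^2(k/\alpha)}\eta\Big). \tag{10}$$

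*Proof* In (4), take $q_\sigma=\gamma$ on the diagonal, $q_\sigma=1-\eta$ off the diagonal, and $\kappa=2/\alpha$. Let $\mathcal C$ be given by Corollary 3.3 with $h=k^2$, and put $R=C_0(2k^2/\alpha^2)^6$.

Call $T\subseteq[n]$ a *clique* if all off-diagonal positions within $T$ are low. Let $T^*$ be the set of $i\in S$ whose diagonal position is low.

We first show that $T^*$ is a clique. Put $\theta=F^{-1}(1-\eta)$. For $i\in T^*$, (5) gives $Q_{ii}\le G^{-1}(\gamma)\le\theta$. By Proposition 3.1(I), $Q_{ij}<\theta$ for distinct $i,j\in T^*$. Since $W_{ij}\ge\theta$, the position $\{i,j\}$ must be low.

Let $\mathcal F$ be the $\sigma$-field generated by $V$, $W$ and the off-diagonal labels. For $T\subseteq[n]$, let $Q^{(T)}$ have the same off-diagonal entries as $Q$, with diagonal entries $V_{ii}$ for $i\in T$ and $W_{ii}$ for $i\notin T$. The set $S_T=S(Q^{(T)})$ is $\mathcal F$-measurable.

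On the event $T^*=T$, the matrix $Q^{(T)}$ is obtained from $Q$ by increasing diagonal entries outside $S$. Hence $S=S_T$ by Proposition 3.1(II), and all diagonal positions in $S_T\setminus T$ are high. The diagonal labels are independent of $\mathcal F$, so for $|T|<k$,

$$P(T^*=T,\ K\ge k\mid\mathcal F)\le(1-\gamma)^{k-|T|}. \tag{11}$$

Let $X_m$ be the number of $m$-element cliques contained in $\mathcal C$. It is $\mathcal F$-measurable. As the off-diagonal labels are independent of $\mathcal C$,

$$\mathbb EX_m=\mathbb E\binom{|\mathcal C|}m(1-\eta)^{m(m-1)/2}\le\frac{R^m}{m!}\,e^{-\eta m(m-1)/2}\qquad(0\le m\le k).$$

If $S\subseteq\mathcal C$, then either $T^*$ is a clique in $\mathcal C$ with fewer than $k$ elements, or $X_k\ge1$. Summing (11) over the cliques of the first kind, we obtain

$$P(K\ge k)\le e^{-k^2}+\sum_{m=0}^k(1-\gamma)^{k-m}\,\mathbb EX_m.$$

Put $\ell=1+\log(kR)$. Since $1-\gamma\ge1/k$, we have $e^{-k^2}\le(1-\gamma)^k$, and therefore

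$$\frac{P(K\ge k)}{(1-\gamma)^k}\le1+\sum_{m=0}^k\frac{e^{m\ell-\eta m^2/2}}{m!}\le1+e^{1+\ell^2/(2\eta)}.$$

Finally, $\ell=O(\log(k/\alpha))$ and $\log(k/\alpha)>1$, which gives (10). $\square$

We can now prove the main theorem.

**Theorem 3.5** *There is an absolute constant $C$ such that, under Assumption 2.1, for all $n\ge1$ and $k\ge1$,*

$$P(K\ge k)\le\Big(\sqrt{1-\alpha}+C\sqrt{\frac\alpha k}\,\log\frac{2k}\alpha\Big)^{2k}.$$

*In particular, uniformly in $n$, $F$ and $G$,*

$$P(K\ge k)\le\begin{cases}(1-\alpha)^k\exp\big(O_\alpha(\sqrt k\,\log 2k)\big)&\text{if }\alpha<1,\\[2pt] \big(C^2\log^2(2k)/k\big)^k&\text{if }\alpha=1.\end{cases}$$

*Proof* We may assume $C_1\ge1$. Put $s=\sqrt{1-\alpha}$ and $\delta=\sqrt{C_1/(\alpha k)}\,\log(2k/\alpha)$. We show that $P(K\ge k)\le(s+3\alpha\delta)^{2k}$, which is the claim with $C=3\sqrt{C_1}$.

If $\delta>1/3$, then $s+3\alpha\delta\ge(1-\alpha)+\alpha=1$ and there is nothing to prove. So let $\delta\le1/3$, which forces $k\ge3$. Take

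$$\eta=\delta(s+\delta),\qquad\gamma=\alpha(1-\eta).$$

Then $1/k\le\delta^2\le\eta\le4/9$, so $\gamma\ge\alpha/2$ and $1-\gamma\ge\eta\ge1/k$. Assumption 2.1 gives $G(F^{-1}(1-\eta))\ge\gamma$. Thus Proposition 3.4 applies.

Put $u=\alpha\delta/(s+\delta)\le1$. The exponent in (10) is at most $ku$, and $e^u\le1+2u$. Hence

$$P(K\ge k)^{1/k}\le\big(s^2+\alpha\delta(s+\delta)\big)(1+2u)\le s^2+\alpha\delta(s+\delta)+2\alpha\delta s+2\alpha^2\delta^2.$$

Since $\delta=s^2\delta+\alpha\delta\le s+\alpha\delta$, the right-hand side is at most $s^2+4\alpha\delta s+3\alpha^2\delta^2\le(s+3\alpha\delta)^2$. $\square$

**Corollary 3.6** *The following hold for all $n$ and $k$, with absolute implied constants.*

(a) *Under Assumption 2.1, $\mathbb EK=O(\alpha^{-1}\log^2(2/\alpha))$. In particular, $\mathbb EK=O(1)$ if the entries $Q_{ij}$, $i\le j$, are i.i.d. with any distribution.*

(b) *If $Q=(M+M^T)/2$, where $M$ has i.i.d. entries with any distribution, then $P(K\ge k)\le\big(O(\log^2(2k)/k)\big)^{k/2}$.*

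*Proof* (a) Take $\eta=1/2$ and $\gamma=\alpha/2$ in (10). This gives $P(K\ge k)\le e^{-\alpha k/4}$ once $k$ exceeds a sufficiently large absolute multiple of $\alpha^{-1}\log^2(2/\alpha)$. Now sum over $k$.

(b) Here $F$ is the distribution function of the average of two independent variables with distribution function $G$. Thus $F\le2G$ and $1-F\ge(1-G)^2$. The first inequality gives Assumption 2.1 with $\alpha=1/2$. The second gives $G(F^{-1}(1-\eta))\ge1-\sqrt\eta$. For large $k$, apply (10) with $\eta=\log^2(2k)/k$ and $\gamma=1-\sqrt\eta$. Bounded $k$ is absorbed in the constant. $\square$

## 4 Distributions with a bounded density

For the uniform and exponential distributions, which are the motivating examples in [5], Corollary 3.3 yields decay faster than any power of $k!$. In this section, constants may depend on $\alpha$, $F$ and $G$, but not on $n$ or $k$.

**Theorem 4.1** *Suppose that Assumption 2.1 holds, and that $F$ is supported in $[0,\infty)$ and has a bounded density.*

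(a) *If $G(D)=1$ for some finite $D$, then $P(K\ge k)\le\exp\big(-\tfrac14k^2\log k+O(k^2)\big)$.*

(b) *If $1-G(y)=O(e^{-cy})$ as $y\to\infty$ for some $c>0$, then $P(K\ge k)=O\big(\exp(-c'k^{3/2})\big)$ for some $c'>0$.*

*Proof* We may assume that $k$ is large. Use (4) with $q_\sigma=1/k$ at all positions and $\kappa=k$, and apply Corollary 3.3 with $h=k^3$. Then $\mathbb E|\mathcal C|^k\le e^{O(k\log k)}$. Suppose that $p_k$ bounds $P(Q\text{ is strictly convex on }T\mid V)$ for every $k$-element set $T$. By Proposition 3.1(I),

$$P(K\ge k)\le e^{-k^3}+e^{O(k\log k)}p_k. \tag{12}$$

We claim that, for $D\ge1$ and any set $T$ with $r+1$ elements, $2\le r<k$,

$$P\big(Q\text{ is strictly convex on }T,\ \max_{i\in T}Q_{ii}\le D\ \big|\ V\big)\le\big(c_1D/\sqrt r\,\big)^{r(r-1)/2}, \tag{13}$$

where $c_1$ depends only on the bound $\Lambda$ for the density of $F$. The proof is the usual row-by-row volume estimate for positive definite matrices.

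Rename the elements of $T$ as $0,1,\dots,r$. Condition also on the diagonal and on row $0$. Define

$$B_{ij}=Q_{ij}-Q_{i0}-Q_{j0}+Q_{00}\qquad(1\le i,j\le r).$$

On the event in (13), $B$ is positive definite and $B_{ii}\le2D$.

Suppose that the leading $i\times i$ block of $B$ has been exposed and is positive definite. Let $b=(B_{1,i+1},\dots,B_{i,i+1})$, and let $J\subseteq[i]$ be the set of $j$ for which $\{j,i+1\}$ is high. Write $d=|J|$. Positive definiteness of the next block requires $b_J^TB_J^{-1}b_J\le2D$, where $B_J$ is the principal submatrix on $J$. By Hadamard's inequality, this ellipsoid has volume at most $(2D)^dv_d$. Here $v_d$ is the volume of the unit ball in $\mathbb R^d$, with $v_0=1$, and for $d\ge1$,

$$v_d\le(2\pi e/d)^{d/2}\le e^{i/2}(2\pi e/i)^{d/2}.$$

Each position is low with probability $1/k$. The law of its entry, restricted to the event that it is high, has density at most $\Lambda$. Summing over $J$, we see that the next block is positive definite with conditional probability at most

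$$e^{i/2}\Big(\frac1k+2\Lambda D\sqrt{2\pi e/i}\Big)^i\le\Big(\frac{(2+14\Lambda)D}{\sqrt i}\Big)^i.$$

Multiplying over $i=1,\dots,r-1$ and using $(r/i)^i\le e^r$ proves (13).

Part (a) follows from (12) and (13) with $r=k-1$ and a fixed $D\ge1$.

For (b), take $r=\lceil k/2\rceil-1$ and $D=\sqrt r/(2c_1)$. For large $k$ we have $D\ge1$ and $V_{ii}\le G^{-1}(1/k)\le D$, so $P(Q_{ii}>D\mid V)\le1-G(D)$. Among any $k$ diagonal entries, either $r+1$ exceed $D$ or $r+1$ do not. Hence we may take

$$p_k=2^k\big[(1-G(D))^{k/2}+2^{-r(r-1)/2}\big].$$

This is at most $\exp(-c_2k^{3/2})$ for some $c_2>0$, and (12) finishes the proof. $\square$

## 5 Evaluation of the main results

Let $P_\alpha(k)$ be the supremum of $P(K\ge k)$ over all $n$ and all $F,G$ satisfying Assumption 2.1 with the given $\alpha$. The following result shows that the rates in Theorem 3.5 cannot be improved.

**Theorem 5.1** *As $k\to\infty$,*

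$$P_\alpha(k)^{1/k}\to1-\alpha\quad(0<\alpha<1),\qquad \log P_1(k)=-k\log k+O(k\log\log k).$$

*The same holds if the supremum is restricted to smooth distribution functions on $[0,\infty)$ with $G$ concave.*

*Proof* The upper bounds follow from Theorem 3.5. For the lower bounds we use the following observation, valid for $b>0$:

$$0\le Q_{ij}\le b\ \ (i\ne j)\quad\text{and}\quad Q_{ii}>nb\ \ (i\in[n])\quad\Longrightarrow\quad K=n. \tag{14}$$

Indeed, a global solution $x$ then satisfies $\lambda>nb\sum_ix_i^2\ge b$. If $x_j=0$, then $(Qx)_j\le b<\lambda$, contrary to (7).

Take $n=k$. For $\alpha<1$, let $F(y)=1-e^{-y}$ and $G(y)=\alpha F(y)+(1-\alpha)F(y/b^2)$ on $[0,\infty)$. By (14),

$$P(K=k)\ge(1-e^{-b})^{k(k-1)/2}\big((1-\alpha)e^{-k/b}\big)^k,$$

which tends to $(1-\alpha)^k$ as $b\to\infty$.

For $\alpha=1$, let $F(y)=G(y)=1-(1+y)^{-\varepsilon}$ on $[0,\infty)$, and choose $b$ with $G(b)=1-1/k$. Then $1-G(kb)\ge k^{-1-\varepsilon}$, so

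$$P(K=k)\ge(1-1/k)^{k(k-1)/2}k^{-(1+\varepsilon)k}\ge e^{-k/2}k^{-(1+\varepsilon)k}.$$

Now let $\varepsilon\to0$. $\square$

Observation (14) also shows that some comparison between $G$ and $F$ is necessary. For uniform entries on $[0,1]$ and $n=k$, it gives $P(K=k)\ge2^{-k}(2k)^{-k(k-1)/2}$. Hence the order $k^2\log k$ in Theorem 4.1(a) is correct for a bound valid for all $n$.

These examples have $n=k$. If the distributions may depend on $n$, the two types of decay persist in high dimension.

**Proposition 5.2** *Fix $\alpha\in(0,1]$, $k\ge2$ and $\eta\in[0,1/2]$, and put $d=k-1$. There are distributions, depending on $n$ and satisfying Assumption 2.1 for large $n$, such that*

$$\liminf_{n\to\infty}P(K=k)\ge\frac1{e^2\sqrt d}\Big(\frac{1-\alpha+\alpha\eta}{1+\alpha}\Big)^d(1-\eta)^{d(d-1)/2}.$$

For $\alpha<1$, the choice $\eta=0$ gives a geometric lower bound with base $(1-\alpha)/(1+\alpha)$. For $\alpha=1$, the choice $\eta=1/k$ gives a lower bound $k^{-k}e^{-O(k)}$.

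*Proof* Put $q=d/((1+\alpha)n)$, $\delta=1/(4n)$ and $w=1-\alpha+\alpha\eta$. Let $F$ have masses $q$ and $\eta$ at $-\delta$ and $2$. Let $G$ have masses $\alpha q$, $1/n$ and $w$ at $-\delta$, $0$ and $2$. In both cases the remaining mass is at $1$. For large $n$ these are distributions, and $G\ge\alpha F$.

Consider the event that there is an index $v$ with the following properties:

- $Q_{vv}=0$, and all other diagonal entries are at least $1$.
- The set $J=\{j:Q_{vj}=-\delta\}$ has $d$ elements.
- Within $J$, the diagonal entries equal $2$ and the off-diagonal entries equal $1$.

Its probability is

$$\binom{n-1}d(qw)^d\big[(1-q)(1-\alpha q-1/n)\big]^{n-1-d}(1-q-\eta)^{d(d-1)/2}.$$

Since $d!\le e\sqrt d\,(d/e)^d$, the limit of this expression is at least the stated bound.

On this event, any global solution $x$ satisfies $0\ge\lambda\ge(1-x_v)^2/n-\delta$, so $x_v\ge1/2$. For $j\notin J\cup\{v\}$ we have $(Qx)_j\ge1/2-\delta>\lambda$, so $x_j=0$ by (7). With $s=1-x_v$, the objective becomes

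$$-2\delta s(1-s)+s^2+\sum_{j\in J}x_j^2.$$

Its minimum is negative, so $s>0$. For a given $s$, it is minimized only by $x_j=s/d$ for all $j\in J$. Thus $K=k$. $\square$

## 6 Conclusions

For a random StQP with independent entries, the inequality $G\ge\alpha F$ alone keeps the optimal support small in every dimension. In the worst case over dimensions and distributions, the tail of the support size is $(1-\alpha)^{k+o(k)}$ for $\alpha<1$ and $k^{-k+o(k)}$ for $\alpha=1$.

Two questions remain. For $\alpha=1$, our upper and lower bounds differ by a factor $(O(\log k))^{2k}$, and we do not know whether this factor can be reduced to $e^{O(k)}$. For $\alpha<1$, if $n\to\infty$ before $k\to\infty$, Theorem 3.5 and Proposition 5.2 place the worst-case base between $(1-\alpha)/(1+\alpha)$ and $1-\alpha$. Its exact value in that regime is not determined here.

## References

1. Bomze, I.M.: On standard quadratic optimization problems. J. Global Optim. **13**, 369–387 (1998)
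2. Chen, X.: Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456 (2026)
3. Chen, X.: Singleton optimality in standard quadratic programs with the GOE. arXiv:2605.18620 (2026)
4. Chen, X., Peng, J.: New analysis on sparse solutions to random standard quadratic optimization problems and extensions. Math. Oper. Res. **40**, 725–738 (2015)
5. Chen, X., Peng, J., Zhang, S.: Sparse solutions to random standard quadratic optimization problems. Math. Program. **141**, 273–293 (2013)
6. Chen, X., Pittel, B.: On sparsity of the solution to a random quadratic optimization problem. Math. Program. **186**, 309–336 (2021). Results are quoted from arXiv:1802.09446
7. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. **4**, 387–421 (1989)
8. Floyd, S., Warmuth, M.: Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Mach. Learn. **21**, 269–304 (1995)
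9. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
10. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
11. Pittel, B.: On random quadratic forms: supports of potential local maxima. arXiv:1708.03255 (2017)
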